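# A short proof of the link between two kinds of well-posedness for equilibrium problems with the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Kassay and Pini used Ekeland's principle for bifunctions to show that, under additional assumptions, an equilibrium problem that is well-posed in the sense of variational inequalities is also well-posed in the sense of optimization. We give a short, self-contained proof of this result and of the inclusion between sets of approximate solutions on which it rests. We assume that the bifunction is defined on a complete metric space, vanishes on the diagonal, satisfies the triangle inequality, and is lower semicontinuous in its second variable. The other original assumptions are not needed.

The proof uses a single inequality, which defines an inexact proximal iteration. We sum it once and pass to the limit in it once. No variational principle, ordering or nested family of sets is involved.

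*MSC:* 49K40, 90C31

*Keywords:* Equilibrium problem; Well-posedness; Approximate solution; Proximal iteration

## 1. Introduction

Let $(D,d)$ be a nonempty complete metric space, and let $f:D\times D\to\mathbb R$ satisfy $f(a,a)=0$ for all $a\in D$. The equilibrium problem (EP) asks for a point $\bar a\in D$ with $f(\bar a,b)\ge0$ for all $b\in D$.

Minimization problems and variational inequalities are both of this form [1], and each has its own notion of well-posedness [2]. Bianchi, Kassay and Pini [3] extended the two notions to EP by means of the gap function and the set of $\epsilon$-equilibrium points,
$$
g(a)=\inf_{b\in D}f(a,b)\in[-\infty,0],\qquad
E(\epsilon)=\{a\in D: f(a,b)\ge-\epsilon d(a,b)\ \ \forall b\in D\}.
$$

**Definition 1** (See [3]). EP is *$T_{opt}$-well-posed* if it has exactly one solution $\bar a$, and $g(a_n)\to0$ implies $a_n\to\bar a$.

**Definition 2** (See [3]). EP is *$T_{vi}$-well-posed* if it has a solution and $\operatorname{diam}E(\epsilon)\to0$ as $\epsilon\downarrow0$.

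In general neither property implies the other [3, Examples 1 and 2]. The main result of [3] links them under the triangle inequality
$$
f(a,b)\le f(a,c)+f(c,b)\qquad\forall a,b,c\in D. \tag{TI}
$$
Write $\epsilon\text{-argmin}(EP)=\{a\in D:g(a)\ge-\epsilon\}$ and ${}^{\epsilon}A=\{a\in D:d(a,A)\le\epsilon\}$, where $d(a,A)=\inf_{x\in A}d(a,x)$.

**Theorem A** ([3, Theorem 4 and Corollary 2]). *Let $f$ satisfy (TI), and let $f(a,\cdot)$ be lower semicontinuous and bounded below for every $a\in D$.*

(i) *For every $\epsilon>0$, $\ \epsilon^2\text{-argmin}(EP)\subseteq{}^{\epsilon}E(\epsilon)$.*

(ii) *If, in addition, $f(\cdot,b)$ is upper semicontinuous for every $b$ and bounded above for some $b$, then $T_{vi}$-well-posedness implies $T_{opt}$-well-posedness.*

In [3], part (i) is deduced from an Ekeland principle for bifunctions, proved in vector form in [4]. Part (ii) then uses two more results: a metric characterization of $T_{opt}$-well-posedness, and an existence result for approximate solutions.

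A shorter route is available. Under (TI), the principle for bifunctions is equivalent to Ekeland's scalar principle [5], as Oettli and Théra showed [6]. It is enough to apply the scalar principle to $f(a,\cdot)$; see [7], and [8] for a related reduction. We borrow this choice of function. The reduction leaves all the difficulty in the scalar principle, however (see Remark 3). The standard short proofs of that principle construct a minimal point of a partial order on $D$; see [9], and [10, Section 3.2] for a recent account that includes a transfinite version.

Our aim is to prove Theorem A directly from completeness, without this construction. We do so by approximately minimizing $f(a,\cdot)+\epsilon d(x_n,\cdot)$ over the whole space at each step.

This is a known kind of iteration. Proximal steps with summable errors go back to Rockafellar [11]. Exact minimizers of an energy plus a distance satisfy Ekeland's inequality, a basic fact in the theory of rate-independent systems [12]. The closest work is that of Attouch and Soubeyran [13], who obtain a dynamical approach to Ekeland's principle from local search proximal algorithms with costs to move. Ekeland-type principles have also been derived recently from exact proximal points of geodesically convex functions [14] and from gradient flows [15], assuming that these objects exist. We claim no priority for the iteration or for its connection with Ekeland's principle. Our contribution is the resulting proof of Theorem A, under fewer assumptions.

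Section 2 proves an error bound, and Section 3 deduces Theorem A from it. The proof is then complete. Section 4 discusses the assumptions.

## 2. An error bound coming from a proximal iteration

The standing assumptions remain in force: $D$ is complete and $f$ vanishes on the diagonal. The following estimate bounds the distance from $E(\epsilon)$ in terms of the gap function.

**Theorem 1.** *Let $f$ satisfy (TI), and let $a\in D$ be such that $f(a,\cdot)$ is lower semicontinuous and $g(a)>-\infty$. Then, for every $\epsilon>0$, the set $E(\epsilon)$ is nonempty and*
$$
\epsilon\, d(a,E(\epsilon))\le -g(a). \tag{2.1}
$$

**Proof.** Put $h=f(a,\cdot)$, so that $h(a)=0$ and $\inf h=g(a)$. Fix $\delta>0$ and positive numbers $\delta_n$ with $\sum_{n\ge0}\delta_n=\delta$. Since $h$ is bounded below, we can start from $x_0=a$ and choose each $x_{n+1}$ so that
$$
h(x_{n+1})+\epsilon d(x_n,x_{n+1})\le h(b)+\epsilon d(x_n,b)+\delta_n\qquad\forall b\in D. \tag{2.2}
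$$
Take $b=x_n$ and sum. For every $N$,
$$
\epsilon\sum_{n<N}d(x_n,x_{n+1})\le h(a)-h(x_N)+\delta\le-g(a)+\delta. \tag{2.3}
$$
By completeness, $\{x_n\}$ converges to a point $x$, and $\epsilon d(a,x)\le-g(a)+\delta$.

Now fix $b$ and let $n\to\infty$ in (2.2). Lower semicontinuity gives
$$
h(x)\le h(b)+\epsilon d(x,b). \tag{2.4}
$$
By (TI), $f(x,b)\ge h(b)-h(x)\ge-\epsilon d(x,b)$. Hence $x\in E(\epsilon)$, and (2.1) follows because $\delta$ is arbitrary. □

**Remark 1.** The usual argument works with the sets $S(y)=\{z:h(z)+\epsilon d(y,z)\le h(y)\}$, and picks $x_{n+1}$ as an approximate minimizer of $h$ on $S(x_n)$. Besides the convergence of $\{x_n\}$, one has to verify that:

- the relation $z\in S(y)$ is transitive;
- the limit $x$ belongs to every $S(x_n)$, because these sets are closed and nested;
- any point of $S(x)$ was admissible at every step, and must therefore equal $x$.

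None of these steps occurs above. In (2.2) every $b\in D$ is admissible at every step, so the required inequality (2.4) is just the limit of the inequality defining the sequence. The price is the error $\delta$, which disappears in the infimum defining $d(a,E(\epsilon))$.

## 3. From $T_{vi}$ to $T_{opt}$

Both parts of Theorem A follow at once from (2.1). Neither requires a boundedness assumption or upper semicontinuity.

**Corollary 1.** *Let $f$ satisfy (TI) and be lower semicontinuous in its second variable. Then, for every $\epsilon>0$,*
$$
\epsilon^2\text{-argmin}(EP)\subseteq{}^{\epsilon}E(\epsilon).
$$

**Proof.** If $g(a)\ge-\epsilon^2$, then (2.1) gives $d(a,E(\epsilon))\le\epsilon$. □

**Corollary 2.** *Let $f$ satisfy (TI) and be lower semicontinuous in its second variable. If EP is $T_{vi}$-well-posed, then it is $T_{opt}$-well-posed.*

**Proof.** Every solution lies in every $E(\epsilon)$, so there is exactly one solution $\bar a$. Let $g(a_n)\to0$. For large $n$ the value $g(a_n)$ is finite, and (2.1) gives
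$$
d(a_n,\bar a)\le d(a_n,E(\epsilon))+\operatorname{diam}E(\epsilon)\le\frac{|g(a_n)|}{\epsilon}+\operatorname{diam}E(\epsilon).
$$
Let $n\to\infty$, and then $\epsilon\downarrow0$. □

The strict form of Ekeland's principle used in [3] was not needed. It can nevertheless be recovered from Theorem 1 by a standard localization.

**Remark 2.** Let $f$ be as in Corollary 1, let $\epsilon,\lambda>0$, and suppose $g(a)\ge-\epsilon$. Put $\sigma=\epsilon/\lambda$ and $\varphi=f+\sigma d$. Then $\varphi$ satisfies (TI), and $S=\{y:\varphi(a,y)\le0\}$ is closed and contains $a$.

Theorem 1, applied on $S$ with $\sigma/2$ in place of $\epsilon$, gives $x\in S$ with $\varphi(x,b)\ge\frac\sigma2d(x,b)$ for all $b\in S$. For $b\notin S$ we have $\varphi(x,b)\ge\varphi(a,b)-\varphi(a,x)>0$. Moreover, $x\in S$ gives $\sigma d(a,x)\le-f(a,x)\le\epsilon$, while (TI) gives $f(x,a)\ge-f(a,x)$. Therefore
$$
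f(x,a)\ge0,\qquad d(a,x)\le\lambda,\qquad f(x,b)+\frac{\epsilon}{\lambda}d(x,b)>0\quad\forall b\ne x.
$$
This is the conclusion of [3, Lemma 2].

## 4. The role of the assumptions

Theorem A(ii) assumes semicontinuity in both variables. We have used only the second variable, and the first would serve equally well.

**Proposition 1.** *Theorem 1 and Corollaries 1 and 2 remain true if their lower semicontinuity assumption is replaced by upper semicontinuity of $f(\cdot,b)$ for every $b\in D$.*

**Proof.** Repeat the proof of Theorem 1 with $h=-g=\sup_b(-f(\cdot,b))$. This function takes values in $[0,+\infty]$, is lower semicontinuous, and is finite at $a$. Thus the points in (2.2) can be chosen, and every $h(x_n)$ is finite.

Since $h(a)-h(x_N)\le-g(a)$, we obtain (2.3) and (2.4) as before. Taking $b=a$ in (2.4) shows that $h(x)$ is finite.

Finally, take the infimum over $c$ in $f(x,c)\le f(x,b)+f(b,c)$. This yields $h(b)\le h(x)+f(x,b)$, which together with (2.4) gives $x\in E(\epsilon)$. Hence (2.1) holds, and the proofs of the corollaries are unchanged. □

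The next example shows that semicontinuity cannot be omitted altogether, and that completeness is also needed.

**Example 1.** Let $D=[0,1]\cup\{2\}$ with the usual distance, and let $f(a,b)=h(b)-h(a)$, where
$$
h(0)=1,\qquad h(a)=a\ \ (0<a\le1),\qquad h(2)=0.
$$
Then $f$ is bounded and satisfies (TI), and $2$ solves EP. For each $a\in[0,1]$ there is $b\ne a$ with $f(a,b)=-d(a,b)$: take $b=a/2$ if $a>0$, and $b=1/2$ if $a=0$. Hence $E(\epsilon)=\{2\}$ for $0<\epsilon<1$, and EP is $T_{vi}$-well-posed. It is not $T_{opt}$-well-posed, because $g(1/n)=-1/n\to0$.

Deleting the point $0$ gives the same conclusions for a continuous $f$ on an incomplete space.

We end by explaining why quoting Ekeland's principle would only have moved the difficulty elsewhere.

**Remark 3.** Theorem A(ii) itself implies the weak form of that principle. Let $h$ be real-valued, lower semicontinuous and bounded below on a nonempty complete metric space $(X,\rho)$. Suppose that, for some $\epsilon_0>0$, no $x\in X$ satisfies $h(x)\le h(b)+\epsilon_0\rho(x,b)$ for all $b\in X$.

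Let $D=X\cup\{p\}$, where $p$ is a new point. Set $d=\min\{\rho,1\}$ on $X\times X$ and $d(p,x)=1$ for $x\in X$. Put $h(p)=\inf_Xh$ and $f(a,b)=h(b)-h(a)$.

All the assumptions of Theorem A hold, $p$ solves EP, and $E(\epsilon)=\{p\}$ for $0<\epsilon\le\epsilon_0$. So EP is $T_{vi}$-well-posed. But a minimizing sequence $\{a_n\}$ for $h$ in $X$ satisfies $g(a_n)\to0$ and $d(a_n,p)=1$, contradicting Theorem A(ii).
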